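# A square-root law for the number of random modes matched by a passive, lightly damped gyroscopic system

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse damped gyroscopic eigenvalue problem (IDGEP) is usually posed with at most $n$ prescribed eigenpairs, where $n$ is the order of the model. We ask how many eigenpairs can be matched before the model is forced to generate energy. We consider $k$ eigenpairs with Gaussian mode shapes and distinct eigenvalues, whose frequencies lie in a fixed band without clustering and whose decay rates are comparable to a small number $\zeta>0$. We prove that the threshold value of $k-n$ has the order $\sqrt n+\sqrt\zeta\,n$, with no logarithmic gap. Below a small multiple of this quantity there is, with high probability, a solution with positive definite mass, damping and stiffness and no circulatory term. Above a large multiple, the zero pencil is the only passive solution, with probability close to one. Without passivity, $2n-1$ generic eigenpairs can be matched.

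**Keywords** Inverse damped gyroscopic eigenvalue problem · Passivity · Lyapunov inequality · Random semidefinite feasibility

**Mathematics Subject Classification** 15A29 · 60B20 · 65F18 · 90C22

## 1 Introduction

We first fix some notation.

- $\mathscr S^n$, $\mathscr S^n_+$ and $\mathscr K^n$ are the sets of real symmetric, positive semidefinite and skew-symmetric matrices of order $n$.
- We write $\langle A,B\rangle:=\operatorname{Tr}(AB^*)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $A\circ B$, and $S=S_+-S_-$ splits a Hermitian matrix into its positive and negative parts.
- A *Gaussian matrix* has independent standard real, or standard circular complex, normal entries. For a random matrix, $\|A\|_{L^q}:=(\mathbb E\|A\|^q)^{1/q}$.
- The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the parameter $\kappa$ below. The constant is absolute in statements not involving $\Lambda$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

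Small vibrations of rotating structures are modelled by

$$M\ddot x+(C+G)\dot x+(K+N)x=0,\tag{1.1}$$

where the mass, damping, stiffness, gyroscopic and circulatory matrices $(M,C,K,G,N)$ lie in $\Omega:=\mathscr S^n_+\times\mathscr S^n\times\mathscr S^n_+\times\mathscr K^n\times\mathscr K^n$. Given eigendata $(X,\Lambda)\in\mathbb R^{n\times k}\times\mathbb R^{k\times k}$, the IDGEP asks for the point of $\Omega$ nearest to an estimated model subject to

$$MX\Lambda^2+(C+G)X\Lambda+(K+N)X=0.\tag{1.2}$$

Xiao, Gu and Zhang [1] solved this problem by a smoothing Newton method. Lu and Zhang [2] gave an augmented Lagrangian method and tested it on random eigendata. Both work with $k\le n$, where strict feasibility holds if $X$ has full column rank and $\Lambda$ is nonsingular.

The cone $\Omega$ allows a model to generate energy, since along (1.1)

$$\frac{d}{dt}\,\frac12\left(\dot x^TM\dot x+x^TKx\right)=-\dot x^TC\dot x-\dot x^TNx .$$

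The right side is nonpositive for all $(x,\dot x)$ exactly when $C\succeq0$ and $N=0$. We call such a point of $\Omega$ *passive*, and *strictly passive* if also $M,C,K\succ0$. Let $\mathscr F(X,\Lambda)$ be the cone of passive solutions of (1.2). Our question is how many modes a passive model can match, and how this number depends on the measured damping.

For symmetric pencils ($G=N=0$), Chu, Kuo and Lin [3] constructed solutions with $M\succ0$ and $K\succeq0$ for $k\le n$, and also studied $k=n+1$. Cai, Kuo, Lin and Xu [4] showed that generic data admit a symmetric solution with nonsingular $M$ precisely when $k<n+(1+\sqrt{1+8n})/2$. Chu and Xu [5], Jia and Wei [6], and Zhao, Yuan and Liu [7] described symmetric, undamped gyroscopic and related matrix polynomials through a parameter matrix satisfying linear equations. With both $C$ and $G$ present, Yuan [8] characterized solvability with $C\succeq0$ for fixed $M$ and $K$, and Zhong, Chen and Zhang [9] gave the general solution with $M\succ0$ for $k\le n$. To our knowledge, the number of modes that a passive damped gyroscopic model can match has not been determined.

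We put $r:=k-n\ge1$ and study the following data.

**Assumption A.** The matrix $X$ is real Gaussian, $k=2p$, and

$$\Lambda=\operatorname{diag}\left(\begin{bmatrix}-\alpha_j&\beta_j\\-\beta_j&-\alpha_j\end{bmatrix}\right)_{j=1}^p$$

is deterministic with distinct eigenvalues. For some $\kappa\ge1$ and $\zeta\in[0,1]$,

$$1\le\beta_j\le\kappa,\qquad \zeta\le\alpha_j\le\kappa\zeta .$$

With $\mu:=1+\zeta k$, every interval of length $\mu/k$ contains $\beta_j$ for at most $\kappa\mu$ indices $j$.

*Remark 1.1* The damping ratios are of order $\zeta$, and $\mu$ measures how many resonances overlap. An example is $\beta_j=1+j/p$, $\alpha_j=\zeta\beta_j$, with $\kappa=2$.

Under Assumption A we prove two results, with positive constants $c_1,c_2,\zeta_0$ depending only on $\kappa$.

(a) If $0<\zeta\le\zeta_0$ and $r\le c_1\sqrt{k\mu}$, then a strictly passive solution exists with probability tending to one as $k\to\infty$ (Theorem 4.4).

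(b) The probability that $\mathscr F(X,\Lambda)\ne\{0\}$ is at most $\exp\left(-\mu\lfloor r/(c_2\sqrt{k\mu})\rfloor\right)$ (Theorem 5.3).

For $n<k\le2n$ we have $\sqrt{k\mu}\asymp\sqrt n+\sqrt\zeta\,n$. Thus a fixed small damping ratio allows a number of additional modes proportional to $n$. This requires damping and gyroscopic forces together. The excess is $O(\sqrt n)$ without $G$ by [4], and also without damping by Proposition 3.4.

We reduce the problem to a random section of the cone of Lyapunov matrices of $\Lambda$. It resembles ellipsoid fitting, whose sharp threshold was recently established [10–12]. There the constraints are independent, whereas here about $r^2/2$ constraints are built from only $r$ random vectors. Our proofs borrow the split into concentrated and spread directions from Rudelson and Vershynin [13], decoupling and moment comparison for random tensor products from [14,15], and correction in rounds from Kim and Roche [16].

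Section 2 collects tools, and Sect. 3 gives the reduction and two reference cases. Statements (a) and (b) are proved in Sects. 4 and 5. One moment computation is deferred to the Appendix.

## 2 Technical results

The following estimates are standard; see [17,18]. The complex cases follow by separating real and imaginary parts.

**Lemma 2.1** *Let $A$ be an $a\times b$ Gaussian matrix.*

(i) *For $t\ge0$, $\|A^*A-aI\|\lesssim\sqrt{a(b+t)}+b+t$ with probability at least $1-2e^{-t}$.*

(ii) *For a fixed matrix $F$ and $q\ge1$, $\|FA\|_{L^q}\lesssim\|F\|_F+\sqrt{b+q}\,\|F\|$.*

(iii) *A function of $A$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. The same holds for the median.*

*Remark 2.2* Let $A$ be real Gaussian of size $k\times s$, and let $F_1,F_2$ be fixed complex matrices with $k$ rows and at most $h$ columns. The real and imaginary parts of these columns span a space of dimension at most $4h$. Applying (i) on that space and integrating the tail gives

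$$\|F_1^*(AA^T-sI)F_2\|_{L^q}\lesssim\|F_1\|\,\|F_2\|\sqrt{h(s+h)},\qquad 1\le q\le8h.\tag{2.1}$$

The next result is due to Wendel [19].

**Lemma 2.3** *Let $w_1,\dots,w_p\in\mathbb R^b$ be independent, with a common law that is symmetric about zero and gives no mass to linear hyperplanes. Their convex hull contains zero with probability $2^{1-p}\sum_{j\ge b}\binom{p-1}{j}$.*

Under Assumption A we use modal coordinates. Put $\lambda_j:=-\alpha_j+\mathrm i\beta_j$, $\lambda_{p+j}:=\bar\lambda_j$ and $\alpha_{p+j}:=\alpha_j$ for $j\le p$, and put $\omega_j:=\operatorname{Im}\lambda_j$ for $j\le k$. Let $u_j$ equal $(1,\mathrm i)^T/\sqrt2$ in the $j$th pair of coordinates and zero elsewhere. Then $U:=[u_1,\dots,u_p,\bar u_1,\dots,\bar u_p]$ is unitary and $U^*\Lambda U=\operatorname{diag}(\lambda_j)$. For a $k\times k$ matrix $E$ we write $\hat E:=U^*EU$.

We also need the usual dyadic partition of index pairs. Let $\ell_t:=2^t\mu/k$, and let $t_*$ be the least integer with $\ell_{t_*}\ge2\kappa$. Then $t_*\ge1$ and $2^{t_*}\mu\lesssim k$. Define the *cells*

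$$I_{t,a}:=\{j:\ a\ell_t\le\omega_j<(a+1)\ell_t\},\qquad a\in\mathbb Z .$$

Assumption A gives $|I_{t,a}|\le h_t:=2\kappa2^t\mu$. The set $\{1,\dots,k\}^2$ is the disjoint union of the following *blocks* $I_{t,a}\times I_{t,a'}$ of *level* $t$:

- *near blocks*, with $t=0$ and $|a-a'|\le1$;
- *far blocks*, with $0\le t<t_*$, $|a-a'|\ge2$ and $|\lfloor a/2\rfloor-\lfloor a'/2\rfloor|\le1$.

Indeed, a pair outside the near blocks has a last level at which its two cells are neither equal nor adjacent. Every block has $|a-a'|\le3$. On a far block, $\omega_i-\omega_j$ has constant sign and modulus at least $\ell_t\ge2^t\zeta$.

## 3 The energy matrix of the IDGEP

### 3.1 Reduction to a Lyapunov inequality

Define

$$\mathscr L(E):=-(\Lambda^TE+E\Lambda),\qquad \mathscr E:=\{E\in\mathscr S^k_+:\ \mathscr L(E)\succeq0\}.$$

The following lemma is a counterpart, with an inequality, of the parametrizations in [5–7].

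**Lemma 3.1** *Let $\Lambda$ be nonsingular, let $\operatorname{rank}X=n$, and let the columns of $Z\in\mathbb R^{k\times r}$ span $\ker X$.*

(i) *If $\mathscr F(X,\Lambda)\ne\{0\}$, then some nonzero $E\in\mathscr E$ satisfies*

$$Z^TE\Lambda Z=0.\tag{3.1}$$

(ii) *If a positive definite $E\in\mathscr E$ satisfies (3.1), then there is a passive solution with $M,K\succ0$ and $\operatorname{rank}C=\operatorname{rank}\mathscr L(E)$.*

*Proof* Put $X_1:=X\Lambda^{-1}$ and $D:=C+G$. When $N=0$, Eq. (1.2) reads $MX\Lambda+DX+KX_1=0$.

(i) For a passive solution, let $E:=X^TMX+X_1^TKX_1$. Then

$$E\Lambda=-X^TDX-X^TKX_1+X_1^TKX .$$

This gives (3.1) and $\mathscr L(E)=2X^TCX\succeq0$. If $E=0$, then $M=K=0$, and hence $D=0$.

(ii) By (3.1), the spaces $\ker X=\operatorname{ran}Z$ and $\ker X_1=\operatorname{ran}\Lambda Z$ are $E$-orthogonal. Let $P_1,P_2$ be the $E$-orthogonal projectors onto them, and set

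$$E_1:=\tfrac12E(I-P_1+P_2),\qquad E_2:=\tfrac12E(I+P_1-P_2).$$

These matrices are positive semidefinite, sum to $E$, and have kernels $\ker X$ and $\ker X_1$. Hence $E_1=X^TMX$ and $E_2=X_1^TKX_1$ with $M,K\succ0$.

For $B:=MX\Lambda+KX_1$ we have $X^TB+B^TX=-\mathscr L(E)$. Since $Z^T\mathscr L(E)Z=0$ and $\mathscr L(E)\succeq0$, we get $\mathscr L(E)Z=0$. Thus $X^TBZ=0$, so $BZ=0$ and $B=-DX$ for some $D$. Finally, $X^T(D+D^T)X=\mathscr L(E)$, which gives the assertions about $C:=(D+D^T)/2$. □

*Remark 3.2* The kernel of a Gaussian $X$ is a uniformly distributed subspace. Under Assumption A we therefore take $Z$ to be a real Gaussian $k\times r$ matrix.

### 3.2 Two reference cases

Without passivity, strict feasibility extends from $k\le n$ to $k\le2n-1$. Note that $M\succ0$ permits at most $2n$ eigenvalues.

**Proposition 3.3** *Let $n<k\le2n-1$, and let $\Lambda$ be any real nonsingular matrix with distinct eigenvalues. For almost every $X$, Eq. (1.2) has a solution in $\Omega$ with $M,K\succ0$ and $N=0$.*

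*Proof* Put $F_1:=X\Lambda^{-1}Z$ and $F_2:=-X\Lambda Z$. We claim that, for almost every $X$, the matrix $aF_1-bF_2$ is injective for all $(a,b)\in\mathbb C^2\setminus\{0\}$. If it is not, then $X$ annihilates both $z$ and $(a\Lambda^{-1}+b\Lambda)z$ for some $z\ne0$.

If these two vectors are dependent, then $z$ is a combination of at most two eigenvectors of $\Lambda$. So $X$ maps two eigenvectors to dependent vectors, which is a proper algebraic condition since $n\ge2$. If they are independent, they impose $2n$ linear conditions on $X$, while $([z],[a:b])$ has only $k<2n$ complex parameters. In both cases $X$ lies in a proper algebraic subset of $\mathbb C^{n\times k}$. This proves the claim.

Choose real $B_0,J$ with $B_0F_1=F_2$ and $\ker J=\operatorname{ran}F_1$. By the claim, $J$ annihilates no eigenvector of $B_0$, so $(J,B_0)$ is observable. The pole assignment theorem [20] gives a real $\Theta$ such that $B:=B_0+\Theta J$ has eigenvalues $1,\dots,n$. Write $B=V^{-1}\operatorname{diag}(1,\dots,n)V$ with $V$ real. Then $M:=V^TV$ and $K:=MB$ are symmetric positive definite, and

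$$(MX\Lambda+KX\Lambda^{-1})Z=M(BF_1-F_2)=0.$$

Hence $MX\Lambda+KX\Lambda^{-1}=-DX$ for some $D$, which we split as $C+G$. □

**Proposition 3.4** *Let Assumption A hold with $\zeta=0$ and $r\ge2$. Then*

$$\mathbb P\big(\mathscr F(X,\Lambda)\ne\{0\}\big)=2^{1-p}\sum_{j\ge r(r-1)/2}\binom{p-1}{j}.$$

*On this event there is almost surely a passive solution with $M,K\succ0$.*

*Proof* Here $\operatorname{Tr}\mathscr L(E)=0$, so every $E\in\mathscr E$ commutes with $\Lambda$. Thus $\mathscr E=\{\operatorname{diag}(e_jI_2):e_j\ge0\}$. Let $a_j^T,b_j^T$ be the $j$th pair of rows of $Z$. Condition (3.1) becomes

$$\sum_je_j\beta_jw_j=0,\qquad w_j:=a_jb_j^T-b_ja_j^T\in\mathscr K^r.$$

The $w_j$ satisfy the hypotheses of Lemma 2.3. Almost surely, any nontrivial nonnegative relation involves a subfamily spanning $\mathscr K^r$. It can then be perturbed so that all $e_j>0$. Lemma 3.1 completes the proof. □

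By the central limit theorem, the undamped transition occurs at $r=\sqrt{n/2}+O(1)$.

## 4 Solvability below the threshold

We first study a model for $m$ groups of $d$ nearly equal eigenvalues. Let $W_1,\dots,W_m$ be independent complex Gaussian $d\times r$ matrices, and put

$$\Phi(H):=\operatorname{diag}(W_1HW_1^*,\dots,W_mHW_m^*),\qquad\Delta:=d\sqrt m .$$

**Lemma 4.1** *There is an absolute constant $c_3$ such that, if $1\le r\le\Delta$, then with probability at least $1-3e^{-r}$*

$$\left|\langle\Phi(H),\Phi(H')\rangle-\Delta^2\langle H,H'\rangle-md\operatorname{Tr}H\operatorname{Tr}H'\right|\le c_3\sqrt{r/\Delta}\;\Delta^2\tag{4.1}$$

*for all Hermitian $H,H'$ of Frobenius norm one whose traces have modulus at most $\sqrt d$.*

*Proof* Let $V_b:=W_b^*W_b$ and $\Gamma:=\sum_bV_b-mdI$. Define a linear operator on $(\mathbb C^{r\times r},\|\cdot\|_F)$ by

$$\mathscr W(H):=\sum_b\Big[V_bHV_b-d(HV_b+V_bH)-\operatorname{Tr}(H)V_b-\operatorname{Tr}(HV_b)I+d^2H+d\operatorname{Tr}(H)I\Big].\tag{4.2}$$

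Rearranging gives

$$\sum_bV_bHV_b=\Delta^2H+md\operatorname{Tr}(H)I+\mathscr W(H)+d(H\Gamma+\Gamma H)+\operatorname{Tr}(H)\Gamma+\operatorname{Tr}(H\Gamma)I .$$

The left side of (4.1) is therefore at most $\|\mathscr W\|+2d\|\Gamma\|+2\sqrt{dr}\,\|\Gamma\|$. By the Appendix, $\|\mathscr W\|\lesssim r\Delta$ with probability at least $1-e^{-r}$. By Lemma 2.1(i), $\|\Gamma\|\lesssim\sqrt{mdr}$ with probability at least $1-2e^{-r}$. Since $d,r\le\Delta$, we obtain (4.1). □

Let $\mathscr H:=\{\mathrm iY:\ Y\in\mathscr K^r,\ \|Y\|_F=1\}$. Its elements are Hermitian, with spectrum symmetric about zero. The next lemma shows that $\Phi$ maps none of them close to the positive semidefinite cone.

**Lemma 4.2** *There are absolute constants $c_0,\varepsilon_0\in(0,1)$ and $m_0$ such that, if $m\ge m_0$ and $1\le r\le\varepsilon_0\Delta$, then with probability at least $1-4e^{-r}$*

$$\|\Phi(H)\|_F\le2\Delta,\qquad\|\Phi(H)_-\|_F\ge c_0\Delta\qquad\text{for all }H\in\mathscr H.$$

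*Proof* Put $\gamma:=10^{-3}$ and require $c_3\sqrt{\varepsilon_0}\le\gamma/5$. On the event of Lemma 4.1, every Hermitian $H$ with $|\operatorname{Tr}H|\le\sqrt d\,\|H\|_F$ satisfies

$$\|\Phi(H)\|_F\le2\Delta\|H\|_F.\tag{4.3}$$

*Step 1: a fixed spread matrix.* Let $\mathscr H_0$ consist of the traceless Hermitian matrices with $1/2\le\|H\|_F\le1$ and $\|H\|\le d^{-1/2}$. Fix $H\in\mathscr H_0$ and put $S:=W_1HW_1^*$. Wick's formula gives $\mathbb E\operatorname{Tr}S=0$, $\mathbb E\operatorname{Tr}S^2=d^2\|H\|_F^2$ and

$$\mathbb E\operatorname{Tr}S^4=(2d^3+d)\|H\|_F^4+(d^4+5d^2)\operatorname{Tr}H^4\le9d^3 .$$

By Hölder's inequality,

$$\mathbb E\operatorname{Tr}S_-=\tfrac12\,\mathbb E\|S\|_*\ge\frac{(\mathbb E\operatorname{Tr}S^2)^{3/2}}{2(\mathbb E\operatorname{Tr}S^4)^{1/2}}\ge\frac{d^{3/2}}{48}.$$

Also $\mathbb E(\operatorname{Tr}S_-)^2\le d^3$. Stack the $W_b$ into one matrix $W$ and put $g(W):=\operatorname{Tr}\Phi(H)_-$. For $m\ge m_0:=4\cdot96^2$, Chebyshev's inequality gives $g\ge md^{3/2}/96$ with probability at least $3/4$.

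The function $\|WH\|_F$ is $d^{-1/2}$-Lipschitz and has mean at most $\sqrt{md}$. Hence the set $\mathscr C:=\{W:\|WH\|_F\le2\sqrt{md}\}$ has probability at least $1-2e^{-\Delta^2/2}$. For $W,W'\in\mathscr C$,

$$|g(W)-g(W')|\le\sum_b\|W_b-W_b'\|_F\big(\|W_bH\|_F+\|W_b'H\|_F\big)\le4\sqrt{md}\,\|W-W'\|_F .$$

Extend $g|_{\mathscr C}$ to all $W$ with the same Lipschitz constant. The median of the extension is at least $md^{3/2}/96$. Lemma 2.1(iii) now gives an absolute $c>0$ such that

$$\|\Phi(H)_-\|_F\ge g(W)/\sqrt{md}\ge\Delta/192\tag{4.4}$$

with probability at least $1-4e^{-c\Delta^2}$.

*Step 2: a net.* The set $\mathscr H_0$ contains a $\gamma$-net of size at most $(3/\gamma)^{r^2}$. If $\varepsilon_0$ is small, then (4.4) holds on the whole net with probability at least $1-e^{-r}$.

*Step 3: an arbitrary $H\in\mathscr H$.* Let $H_1$ be the spectral part of $H$ for the eigenvalues of modulus greater than $d^{-1/2}$. It has symmetric spectrum and rank at most $d$.

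If $\|H_1\|_F\le\gamma$, then $H-H_1\in\mathscr H_0$, so $H$ is within $2\gamma$ of the net. The map $S\mapsto\|S_-\|_F$ is 1-Lipschitz. Thus (4.3) and (4.4) give

$$\|\Phi(H)_-\|_F\ge(1/192-4\gamma)\Delta\ge\gamma\Delta.$$

Otherwise, put $H':=(H_1)_-/\|(H_1)_-\|_F$. Then $\Phi(H')\succeq0$, $0\le\operatorname{Tr}H'\le\sqrt d$ and $\langle H,H'\rangle\le-\gamma/\sqrt2$. By (4.1) and (4.3),

$$2\Delta\|\Phi(H)_-\|_F\ge-\langle\Phi(H),\Phi(H')\rangle\ge\gamma\Delta^2/2.$$

The lemma follows with $c_0:=\gamma/4$. □

We return to Assumption A with $\zeta>0$. Put $\hat Z:=U^*Z$. Its first $p$ rows form a complex Gaussian matrix, and its other rows are their conjugates. Define the Hermitian matrix

$$T_{ij}:=\frac{\bar\lambda_i-\lambda_j}{\mathrm i(\bar\lambda_i+\lambda_j)},\qquad 1\le i,j\le k.$$

**Lemma 4.3** *Let $r\le\sqrt{k\mu}$. Outside an event of probability $\lesssim ke^{-r}$,*

$$\|T\circ(\hat ZH\hat Z^*)\|_F\lesssim\zeta^{-1}\sqrt{k\mu}\qquad\text{for all }H\in\mathscr H.$$

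*Proof* Write $S:=\hat ZH\hat Z^*$. If exactly one of $i,j$ exceeds $p$, then $|T_{ij}|\lesssim1$. By Lemma 2.1(i), these entries contribute $\lesssim\|Z\|^4\lesssim k^2\le\zeta^{-2}k\mu$ to the squared norm. Since $\bar H=-H$, the entries with $i,j>p$ contribute the same amount as those with $i,j\le p$. It remains to treat the latter.

On a block of level $t$ we have $|T_{ij}|\lesssim2^{-t}\zeta^{-1}$. There are four ways to partition the level $t$ cells into groups of four consecutive cells. In at least one of them, the two cells of any given block lie in the same group.

For each such partition, restrict to indices at most $p$. There are at most $m:=\lceil\kappa/\ell_t\rceil+2$ nonempty groups, each of size at most $d:=\lceil4h_t\rceil$. Pad them with independent Gaussian rows to obtain exactly these sizes. Since $r^2\le md^2\lesssim2^tk\mu$, Lemma 4.1 bounds the sum of $|S_{ij}|^2$ over the level $t$ blocks by a constant times $2^tk\mu$. The total is thus $\lesssim\sum_t4^{-t}\zeta^{-2}2^tk\mu$. We have applied Lemma 4.1 only $4t_*\lesssim k$ times. □

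We can now prove the first main result.

**Theorem 4.4** *For every $\kappa$ there are $c_1,\zeta_0,k_0>0$ with the following property. Let Assumption A hold with $0<\zeta\le\zeta_0$ and $k\ge k_0$, and let*

$$1\le k-n\le c_1\sqrt{k(1+\zeta k)}.$$

*Then, with probability at least $1-\exp(-\tfrac12c_1\sqrt{k\mu})$, Eq. (1.2) has a solution with $M,C,K\succ0$, $G\in\mathscr K^n$ and $N=0$.*

*Proof Step 1: a dual condition.* For $R\in\mathscr S^k$ put

$$E:=\mathscr L^{-1}(R)=\int_0^\infty e^{v\Lambda^T}Re^{v\Lambda}\,dv,\qquad\Psi(R):=Z^T(E\Lambda-\Lambda^TE)Z\in\mathscr K^r .$$

Consider the following property of $Z$.

$(*)$ *For every nonzero $Y\in\mathscr K^r$ there is $R\succeq0$ with $RZ=0$ and $\langle\Psi(R),Y\rangle<0$.*

Suppose that $(*)$ holds. The matrices $R\succeq0$ with kernel exactly $\operatorname{ran}Z$ form a convex set, which is dense in $\{R\succeq0:RZ=0\}$. By the separation theorem, one of them has $\Psi(R)=0$. Together with $RZ=0$, this gives (3.1).

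If $Ez=0$, then $Xe^{v\Lambda}z=0$ for all $v\ge0$. This forces $z=0$, because the eigenvalues are distinct and almost surely all $Xu_j\ne0$. Hence $E\succ0$, and Lemma 3.1(ii) gives a strictly passive solution.

Property $(*)$ passes to any subset of the columns of $Z$, by padding $Y$ with zeros. So it suffices to prove it for $r=\lfloor c_1\sqrt{k\mu}\rfloor$. We may also allow complex Hermitian $R$ in $(*)$ and then take its real part. Indeed, the imaginary part contributes a symmetric matrix to $\Psi(R)$, which is orthogonal to $Y$.

Normalize $Y$, and put $H:=\mathrm iY^T\in\mathscr H$ and $S:=\hat ZH\hat Z^*$. Since $\hat R_{ij}=-(\bar\lambda_i+\lambda_j)\hat E_{ij}$, we have

$$\langle\Psi(R),Y\rangle=\psi(\hat R):=\operatorname{Tr}\big((T\circ\hat R)S\big).$$

*Step 2: grouping the eigenvalues.* Let $\eta:=c_0/16$. Divide the rectangle containing $\lambda_1,\dots,\lambda_p$ into $L$ sets of diameter at most $\eta\zeta$, where $\zeta^{-1}\le L\lesssim\zeta^{-1}$. Put $d:=\lceil p/(2L)\rceil$, so that $d\asymp\mu$. Split the indices in each set into groups of size $d$, discarding at most $L(d-1)\le p/2$ indices in all.

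We obtain disjoint groups $J_1,\dots,J_m$ with $md\asymp k$ and $\Delta=d\sqrt m\asymp\sqrt{k\mu}$. Choose $c_1\le1$ so that $r\le\varepsilon_0\Delta$. From now on $\mu/k\le\zeta_0+1/k_0$ is taken small. In particular, $m\ge m_0$.

Let $\tau_b:=T_{jj}=\beta_j/\alpha_j$ for one index $j\in J_b$. On $J_b\times J_b$, the numerator and denominator of $T$ have relative errors at most $\eta$ from those of $\tau_b$. Therefore

$$|T_{ij}/\tau_b-1|\le4\eta\quad(i,j\in J_b),\qquad 0<\tau_b^{-1}\le\kappa\zeta.\tag{4.5}$$

Let $W_b$ consist of the rows of $\hat Z$ indexed by $J_b$. Outside an event of probability $\lesssim ke^{-r}$, the conclusions of Lemmas 4.2 and 4.3 hold, and Lemma 2.1(i) gives

$$Z^TZ\succeq\tfrac k2I,\qquad\max_b\|W_b\|^2\lesssim d+r.\tag{4.6}$$

*Step 3: a test matrix.* Put $\rho:=\|\Phi(H)_-\|_F\ge c_0\Delta$. Let $R_0\succeq0$ equal $\tau_b^{-1}(W_bHW_b^*)_-$ on each $J_b\times J_b$ and zero elsewhere. By (4.5) and Lemma 4.2,

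$$\psi(R_0)\le-\rho^2+8\eta\rho\Delta\le-\rho^2/2,\qquad\|R_0\|_F\le\kappa\zeta\rho .$$

Let $P$ be the orthogonal projector onto $\operatorname{ran}\hat Z$, and set $\hat R:=(I-P)R_0(I-P)$. Then $\hat R\succeq0$ and $\hat R\hat Z=0$. By (4.6), the diagonal blocks $P_{J_bJ_b}=W_b(Z^TZ)^{-1}W_b^*$ have norm $\lesssim\sqrt{\mu/k}$. Because $R_0$ is block diagonal,

$$\|\hat R-R_0\|_F\le2\|PR_0\|_F=2\big(\operatorname{Tr}PR_0^2\big)^{1/2}\lesssim(\mu/k)^{1/4}\zeta\rho .$$

Lemma 4.3 now yields

$$|\psi(\hat R)-\psi(R_0)|\lesssim(\mu/k)^{1/4}\rho\sqrt{k\mu}\lesssim(\mu/k)^{1/4}\rho^2 .$$

For small $\zeta_0$ and large $k_0$ we get $\psi(\hat R)<0$, which proves $(*)$. Increasing $k_0$ absorbs the factor $k$ in the failure probability. □

## 5 Unsolvability above the threshold

Assumption A holds throughout this section. For $E\in\mathscr E$ put $e_j:=\hat E_{jj}\ge0$ and $e(I):=\sum_{j\in I}e_j$. We first show that $\hat E$ decays away from its diagonal.

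**Lemma 5.1** *For every $E\in\mathscr E$ and every block $I\times J$ of level $t$,*

$$\|\hat E_{IJ}\|_*\le\kappa2^{-t}\big(e(I)+e(J)\big).$$

*Proof* Every $A\succeq0$ satisfies $\|A_{IJ}\|_*\le\frac12(\operatorname{Tr}A_{II}+\operatorname{Tr}A_{JJ})$. This settles the near blocks.

For a far block we may assume, by symmetry, that $\omega_i-\omega_j\ge\ell_t$. With $R:=\mathscr L(E)$, Heinz's integral formula [21, Sect. VII.2] reads

$$\hat E_{ij}=-\mathrm i\int_0^\infty e^{-v(\omega_i-\mathrm i\alpha_i)}\,\hat R_{ij}\,e^{v(\omega_j+\mathrm i\alpha_j)}\,dv .$$

Hence $\|\hat E_{IJ}\|_*\le\|\hat R_{IJ}\|_*/\ell_t$. The claim follows from $\hat R\succeq0$, $\hat R_{jj}=2\alpha_je_j\le2\kappa\zeta e_j$ and $\ell_t\ge2^t\zeta$. □

Put $q:=8\mu$ and $|x|_q:=(k^{-1}\sum_j|x_j|^q)^{1/q}$. The next lemma uses $2s$ columns of $Z$ to bound one weighted sum of the $e_j$ by another.

**Lemma 5.2** *Let $A,B$ be independent real Gaussian $k\times s$ matrices, let $L:=s/\sqrt{k\mu}$, and fix $x\in\mathbb R^k_+$. There is $y\in\mathbb R^k_+$, depending on $(x,A,B)$ but not on $E$, such that*

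$$x^Te\le y^Te\qquad\text{for all }E\in\mathscr E\text{ with }A^TE\Lambda B=0.\tag{5.1}$$

*Moreover, for a constant $c_4$ depending only on $\kappa$,*

$$\|y_j\|_{L^{2q}}\le c_4\big(L^{-1/2}+L^{-2}\big)|x|_q,\qquad j=1,\dots,k.\tag{5.2}$$

*Proof* Put $F:=U\operatorname{diag}(x)U^*$ and

$$\Xi:=\Lambda(BB^T-sI)\Lambda^{-1}FAA^T+sF(AA^T-sI).$$

If $A^TE\Lambda B=0$, then

$$0=\operatorname{Tr}\big(A^TE\Lambda BB^T\Lambda^{-1}FA\big)=s^2x^Te+\operatorname{Tr}(E\Xi).$$

Split the last trace over the blocks. Lemma 5.1 gives (5.1) with

$$y_j:=\frac{\kappa}{s^2}\sum_{t<t_*}2^{-t}\sum_{I\times J\text{ of level }t}\big(\mathbf 1_I(j)+\mathbf 1_J(j)\big)\|\hat\Xi_{JI}\| .$$

Fix a block of level $t$ and write $h:=h_t$. Let $U_I$ consist of the columns of $U$ indexed by $I$. Lemma 2.1(ii) gives

$$\|FA\|_{L^{4q}}\lesssim\nu:=\|x\|_2+\sqrt{s+\mu}\,\|x\|_\infty,\qquad\|A^TU_I\|_{L^{4q}}\lesssim\sqrt{s+h}.$$

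For the first term of $\Xi$, apply (2.1) to $B$ conditionally on $A$, and then use Hölder's inequality. For the second term, apply (2.1) to $A$. Since $2q\le8h$ and $\|\Lambda^{\pm1}\|\lesssim1$, we obtain

$$\|\hat\Xi_{JI}\|_{L^{2q}}\lesssim\sqrt{h(s+h)}\big(\nu\sqrt{s+h}+s\|x\|_\infty\big)\lesssim\nu\sqrt h\,(s+h).$$

Each index occurs in a bounded number of blocks per level. Using $2^{t_*}\mu\lesssim k$, we find

$$\|y_j\|_{L^{2q}}\lesssim\frac{\nu}{s^2}\sum_{t<t_*}2^{-t}\sqrt{h_t}\,(s+h_t)\lesssim\frac{\nu}{s^2}\big(s\sqrt\mu+\mu\sqrt k\big)=\frac{\nu}{\sqrt k}\big(L^{-1}+L^{-2}\big).$$

Finally, $\|x\|_2\le\sqrt k\,|x|_q$ and $\|x\|_\infty\le k^{1/q}|x|_q$. Considering $\mu\le\sqrt k$ and $\mu>\sqrt k$ separately shows that $k^{1/q}(\mu/k)^{1/4}\le2$. Therefore $\nu/\sqrt k\lesssim(1+\sqrt L)|x|_q$, and (5.2) follows. □

Taking $x=(1,\dots,1)^T$ and a large $L$ makes most of the $y_j$ small. We correct the exceptional coordinates in further rounds, using fewer fresh columns each time.

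**Theorem 5.3** *For every $\kappa$ there is $c_2>0$ such that, under Assumption A with any $\zeta\in[0,1]$,*

$$\mathbb P\big(\mathscr F(X,\Lambda)\ne\{0\}\big)\le\exp\left(-(1+\zeta k)\left\lfloor\frac{k-n}{c_2\sqrt{k(1+\zeta k)}}\right\rfloor\right).$$

*Proof* Choose $L_0\ge1$ with $2c_4L_0^{-1/2}\le1/64$. Put

$$u_*:=\lceil\ln k\rceil,\qquad s_u:=\big\lceil2^{-u}L_0\sqrt{k\mu}\,\big\rceil\quad(1\le u\le u_*).$$

Choose $c_2$, depending only on $\kappa$, such that $2\sum_us_u\le c_2\sqrt{k\mu}$. We may assume $r\ge c_2\sqrt{k\mu}$. Select disjoint sets of columns $A_u,B_u$ of $Z$, each of size $s_u$. Every $E\in\mathscr E$ satisfying (3.1) has $A_u^TE\Lambda B_u=0$ for all $u$.

Start with $x^1:=(1,\dots,1)^T$. Given $x^u$, obtain $y^u$ from Lemma 5.2 using $(A_u,B_u)$, and set

$$x_j^{u+1}:=2^u(y_j^u)^2 .$$

Then $x^u$ is independent of $(A_u,B_u)$. Since $y\le2^{-u-2}+2^uy^2$ for all real $y$, inequality (5.1) gives

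$$(x^u)^Te\le2^{-u-2}\operatorname{Tr}E+(x^{u+1})^Te .$$

Summing over $u$, we obtain

$$\operatorname{Tr}E\le\big(\tfrac14+\|x^{u_*+1}\|_\infty\big)\operatorname{Tr}E.\tag{5.3}$$

Let $\rho_u:=|x^u|_q$. Conditionally on the earlier rounds, (5.2) gives $\|y_j^u\|_{L^{2q}}\le4^u\rho_u/64$. So the conditional mean of $\rho_{u+1}^q$ is at most $(32^u64^{-2}\rho_u^2)^q$. By Markov's inequality,

$$\rho_{u+1}\le64^{u-2}\rho_u^2$$

with probability at least $1-2^{-uq}$. These inequalities all hold with probability at least $1-\sum_{u\ge1}2^{-uq}\ge1-e^{-\mu}$.

On that event, induction from $\rho_1=1$ gives $\rho_u\le64^{1-u}$. Hence $\|x^{u_*+1}\|_\infty\le k^{1/8}64^{-u_*}\le1/2$, and (5.3) forces $E=0$. By Lemma 3.1(i), $\mathscr F(X,\Lambda)=\{0\}$.

The procedure can be run independently on $\lfloor r/(c_2\sqrt{k\mu})\rfloor$ disjoint sets of columns, and one success suffices. □

Combining this theorem with Proposition 3.3 separates the IDGEP of [1,2] from its passive version.

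**Corollary 5.4** *Let Assumption A hold with $n+c_2\sqrt{k\mu}\le k\le2n-1$. With probability at least $1-e^{-\mu}$, the IDGEP has feasible points with $M,K\succ0$, but every nonzero feasible point has $N\ne0$ or a damping matrix with a negative eigenvalue.*

## 6 Concluding remarks

For Gaussian mode shapes and lightly damped spectra satisfying Assumption A, the number of eigenpairs that a passive gyroscopic model can match is $n+\Theta(\sqrt n+\sqrt\zeta\,n)$. The proofs explain this order. Up to decaying tails, an energy matrix couples each mode to about $\mu$ neighbours. It therefore has about $k\mu$ effective parameters with which to meet about $r^2/2$ constraints.

The constants $c_1$ and $c_2$ do not match, and we obtain the exact location of the transition only for $\zeta=0$. Clustered spectra are not covered, and the solvability theorem does not cover heavy damping. The randomness of $X$ is essential in Theorem 5.3, since exact eigendata of a passive structure can always be matched.

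## 7 Appendix

We prove that the operator (4.2) satisfies $\|\mathscr W\|\lesssim r\Delta$ with probability at least $1-e^{-r}$ when $r\le\Delta$.

Write $W_b=\frac12(A_b+B_b+A_b'+B_b')$ with independent complex Gaussian summands. The four matrices $2A_b-W_b,\dots,2B_b'-W_b$ are jointly independent of $W_b$. Corresponding entries of any two of them have covariance $-1$. Wick's formula therefore gives

$$\mathscr W(H)=16\,\mathbb E\Big[\sum_bA_b^*B_b\,H\,A_b'^*B_b'\ \Big|\ W_1,\dots,W_m\Big].$$

The four single contractions and two double contractions are exactly the correction terms in (4.2).

Put $F_b:=A_b^*B_b$. The operator inside the expectation has the law of $\sum_bF_b\otimes F_b'$, where the $F_b'$ are independent copies. By Jensen's inequality,

$$\mathbb E\|\mathscr W\|^{2r}\le16^{2r}\sum_{\mathbf b\in\{1,\dots,m\}^{2r}}\phi(\mathbf b)^2,\qquad\phi(\mathbf b):=\mathbb E\operatorname{Tr}\big(F_{b_1}F_{b_2}^*\cdots F_{b_{2r-1}}F_{b_{2r}}^*\big).$$

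Expand $\phi$ by Wick's formula. At each of the $2r$ positions, the two Gaussian entries share a row index in $\{1,\dots,d\}$. A pairing $\sigma$ links positions and so defines a partition $\pi_\sigma$ of them. It contributes $d^{|\pi_\sigma|}r^{f_\sigma}$ if $\mathbf b$ is constant on each class of $\pi_\sigma$, and zero otherwise. Here $f_\sigma$ counts the free column indices and depends only on $\sigma$.

The number of $\mathbf b$ compatible with two pairings $\sigma,\sigma'$ is at most

$$m^{\min(|\pi_\sigma|,|\pi_{\sigma'}|)}\le m^{(|\pi_\sigma|+|\pi_{\sigma'}|)/2}.$$

Consequently,

$$\sum_{\mathbf b}\phi(\mathbf b)^2\le\Big(\sum_\sigma\Delta^{|\pi_\sigma|}r^{f_\sigma}\Big)^2\le\big(\mathbb E\operatorname{Tr}(F_0F_0^*)^r\big)^2,$$

where $F_0:=A_0^*B_0$ with independent complex Gaussian matrices of size $\lceil\Delta\rceil\times r$. Two applications of Lemma 2.1(ii) give

$$\|F_0\|_{L^{2r}}\lesssim\sqrt r\,\|A_0\|_{L^{2r}}\lesssim\sqrt{r\Delta}.$$

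Thus $\|\mathscr W\|_{L^{2r}}\le16\,r^{1/r}\|F_0\|_{L^{2r}}^2\lesssim r\Delta$. Markov's inequality completes the proof.

## References

1. Xiao, X.T., Gu, J., Zhang, L.W.: Quadratic model updating with gyroscopic structure from partial eigendata. Optim. Eng. **14**, 431–455 (2013)
2. Lu, Y., Zhang, L.: The augmented Lagrangian method based on the APG strategy for an inverse damped gyroscopic eigenvalue problem. Comput. Optim. Appl. **62**, 815–850 (2015)
3. Chu, M.T., Kuo, Y.C., Lin, W.W.: On inverse quadratic eigenvalue problems with partially prescribed eigenstructure. SIAM J. Matrix Anal. Appl. **25**, 995–1020 (2004)
4. Cai, Y.F., Kuo, Y.C., Lin, W.W., Xu, S.F.: Solutions to a quadratic inverse eigenvalue problem. Linear Algebra Appl. **430**, 1590–1606 (2009)
5. Chu, M.T., Xu, S.F.: Spectral decomposition of real symmetric quadratic λ-matrices and its applications. Math. Comp. **78**, 293–313 (2009)
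6. Jia, Z.G., Wei, M.S.: A real-valued spectral decomposition of the undamped gyroscopic system with applications. SIAM J. Matrix Anal. Appl. **32**, 584–604 (2011)
7. Zhao, K., Yuan, S., Liu, Z.: Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials. arXiv:2606.07176 (2026)
8. Yuan, Y.: An inverse eigenvalue problem for damped gyroscopic second-order systems. Math. Probl. Eng., Article 725616 (2009)
9. Zhong, H.X., Chen, G.L., Zhang, X.Y.: Solutions of a quadratic inverse eigenvalue problem for damped gyroscopic second-order systems. J. Appl. Math., Article 703178 (2014)
10. Misiakiewicz, T., Wen, G.G.: The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184 (2026)
11. de la Cerda, S., Potechin, A., Tulsiani, M., Xu, J.: Sharp phase transition for ellipsoid fitting. arXiv:2608.12415 (2026)
12. Koehler, F., Sohn, Y.: Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372 (2026)
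13. Rudelson, M., Vershynin, R.: The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. **218**, 600–633 (2008)
14. Pisier, G.: Random matrices and subexponential operator spaces. Israel J. Math. **203**, 223–273 (2014)
15. Ambainis, A., Harrow, A.W., Hastings, M.B.: Random tensor theory: extending random matrix theory to mixtures of random product states. Commun. Math. Phys. **310**, 25–74 (2012)
16. Kim, J.H., Roche, J.R.: Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci. **56**, 223–252 (1998)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
18. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
19. Wendel, J.G.: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
20. Wonham, W.M.: On pole assignment in multi-input controllable linear systems. IEEE Trans. Autom. Control **12**, 660–665 (1967)
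21. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
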